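# The Price of Not Tuning an Elitist Isotropic Strategy: Nearly Logarithmic in the Plane, Polynomial in Higher Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— François asked how the diameter of the mutation graph in his mutation-or-selection evolutionary strategy (MOSES) should be balanced against the computing budget. We study this question for arbitrary one-to-one objective functions on graphs whose volume growth has fixed dimension $k\ge2$, such as grids. The benchmark $T_*$ is the least mean hitting time of the minimum, from the hardest initial point, over elitist strategies with isotropic mutation. These strategies may use full knowledge of the function to choose parents and radii. For $k=2$, we determine the optimal time from every initial point up to constant factors. For every $k$, a two-individual MOSES with a predetermined radius schedule needs $O(T_*^{k-1}\log D\log\log D)$ generations on every function, where $D$ is the diameter of the space. On planar tori, no black-box algorithm improves the order of the factor $\log D\log\log D$. On tori of dimension $k\ge3$, none improves the exponent $k-1$.**

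***Index Terms*— Black-box complexity, evolutionary strategy, hitting time, instance optimality, mutation radius.**

## I. Introduction

The performance of an evolutionary strategy depends on how its parameters fit the geometry of the problem, which the user rarely knows. François [7] showed that convergence alone requires no such knowledge. The population size and the cooling schedule of MOSES can be set from the diameter of the mutation graph.

His experiments on a planar grid also showed that the running time is very sensitive to this diameter, that is, to the mutation radius. He left open how to balance the diameter against the computing resource, and observed that the geometry would have to vary in time. He also called for a nonasymptotic theory. Behind both problems lies one question: *how much time is lost by not tuning the strategy to the function?*

This paper answers the question in spaces of fixed dimension $k$, assuming only that the function is one-to-one. The tuned competitors are all elitist strategies with isotropic mutation, each judged from its hardest initial point.

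- In the plane, the best tuned time is given, up to constants, by an explicit series that depends only on the ordering of the values (Theorem 4.1).
- In the plane, one predetermined schedule comes within a factor $O(\log D\log\log D)$ of the best tuned strategy on every function (Theorem 4.2). No black-box algorithm guarantees a factor of smaller order (Theorem 4.3).
- In dimension $k\ge3$, the same schedule needs at most the $(k-1)$th power of the tuned time, up to the same factor (Theorem 4.2). This power is unavoidable, even against competitors that tune nothing but the radius (Theorem 4.4).

Section II reviews earlier work and presents the schedule. Section III defines the competitors. Section IV introduces the geometrical indexes and states the results. Section V returns to the choice of the diameter. The proofs are in the Appendix.

## II. State of the Art and Presentation of the Schedule

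### A. Annealing and Step-Size Control

Hajek's critical height [11] and the indexes of François [7], [8] describe a fixed problem as time tends to infinity. They do not determine how the running time grows with the problem.

Finite-time results on the mutation radius mostly concern particular classes of functions. Dietzfelbinger *et al.* [4] studied a token descending to the end of an integer interval of length $m$. They showed that the best fixed step distribution needs $\Theta(\log^2m)$ steps. Success-based adaptation converges linearly on the sphere [1] and on smooth strongly convex functions [17]. Golovin *et al.* [10] analyzed dyadic sweeps and periodic halving of the radius on monotone transforms of such functions.

Jägersküpper [14] proved lower bounds for isotropic mutation under arbitrary adaptation, in terms of the dimension and the required accuracy. Glasmachers [9] used volumes of sublevel sets to bound progress from below and to prove convergence on general functions. Doerr and Lengler [5] studied the black-box cost of elitism.

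To our knowledge, no earlier result determines the best time of elitist isotropic search on an arbitrary function, or compares one schedule with all such strategies function by function. A comparison of this kind is called instance optimality [6].

### B. Presentation of the Schedule

We use the elitist variant of MOSES [7, Table III], with two individuals and mutation probability $1/2$. A mutation of radius $r$ draws a uniform point from the ball of radius $r$ around the individual. Unlike [7], we do not exclude the current best point from this ball. One generation is as follows.

1) Let $x_*$ be the better of $x_1$ and $x_2$.
2) With probability $1/2$, mutate $x_1$. Otherwise replace it by $x_*$.
3) Replace $x_2$ by $x_*$.

Let $D$ be the diameter of the space and put $J=\lfloor\log_2D\rfloor+1$. A *sweep of length $q$* uses the $J$ radii
$$2^{J+1},\ 2^{J},\ \dots,\ 4$$
in this order, each for $2q$ generations. The *universal schedule* performs sweeps of lengths $1,2,4,\dots$.

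Shrinking the search region geometrically is an old idea [16], [3], [10]. The contribution here is its comparison with tuned strategies.

## III. Mathematical Description

### A. Hypotheses

Let $E$ be the vertex set of a finite connected graph with distance $d$ and diameter $D\ge1$. Write $B(x,r)$ for the closed ball and $V(x,r)$ for its cardinality. Radii are positive integers. Mutation with radius $r$ corresponds to a mutation graph of diameter $\lceil D/r\rceil$.

We assume that, for some constants $A\ge1$ and $k\ge2$,
$$V(x,R)\le A\,(R/r)^k\,V(y,r)\qquad(x,y\in E,\ R\ge r\ge1).\tag{1}$$
The torus $\mathbb Z_m^k$ with the supremum distance satisfies (1) with $A=1$. Paths, cycles, and the square grid used in [7] satisfy it with $k=2$. The letters $c$ and $C$ denote positive constants that depend only on $A$ and $k$.

The function $f:E\to\mathbb R$ is one-to-one, with minimal point $a^*$. We write $|x|=d(x,a^*)$.

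### B. Elitist Isotropic Strategies

Let $\kappa\ge1$. A *$\kappa$-strategy started at $a$* is a random sequence $Y_0=a,Y_1,Y_2,\dots$ of points, together with ancestors $X_t\in\{Y_0,\dots,Y_{t-1}\}$, such that for every $t\ge1$:

a) $f(X_t)\le f(a)$;

b) given $X_t=x$, the law of $Y_t$ is at most $\kappa$ times a mixture of the uniform laws on the balls $B(x,r)$.

Ancestors and radii may depend on the history and on the whole function $f$. For example, a $(\mu+\lambda)$ algorithm with ball mutations, started from copies of $a$, is a 1-strategy under any parent selection and any radius control. Crossover, adaptation of the shape of the mutation, and simulated annealing are not covered.

In MOSES, individuals may walk through bad points. The constant $\kappa$ allows for this.

*Lemma 3.1:* On $\mathbb Z_m^k$, run the elitist MOSES from copies of $a$, with any population size and any deterministic schedules of mutation probabilities and radii. Its offspring by mutation form a $\kappa$-strategy, with $\kappa$ depending only on $k$.

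Let $\tau=\min\{t:Y_t=a^*\}$. The *tuned times* are
$$T(a)=\inf\mathbb E\,\tau,\qquad T_*=\max_{a\in E}T(a),\tag{2}$$
where the infimum is over all 1-strategies started at $a$.

A *black-box algorithm* is any randomized procedure that learns about $f$ only by evaluating it at points of its choice. It need not be elitist, isotropic, or based on comparisons.

## IV. Hitting Time of the Minimum

### A. Geometrical Indexes

Fix $a\ne a^*$ and let $S(a)=\{b:f(b)<f(a)\}$. Put $r_0=|a|$ and $r_{j+1}=\lfloor r_j/2\rfloor$. For each $j$ with $r_j\ge1$, define
$$S_j=\{b\in S(a):|b|<r_j\},\qquad v_j(a)=\frac{V(a^*,r_j)}{|S_j|}\ge1.\tag{3}$$
There are at most $J$ such $j$. The number $v_j(a)$ measures how scarce the points better than $a$ are, at scale $r_j$ around the minimum.

The *volume index* is
$$v_*=\max_{a\ne a^*}\frac{V(a^*,|a|)}{|S(a)|}.\tag{4}$$
It compares the rank of a point by distance with its rank by value. It is thus a worst-case, ordinal relative of fitness-distance correlation [15].

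The two indexes are related by
$$v_*=\max_{a,j}v_j(a).\tag{5}$$
Indeed, $v_0(a)\ge V(a^*,|a|)/|S(a)|$. Conversely, let $b$ be the best point with $|b|\ge r_j$. Then $S(b)\subset S_j$, so $v_j(a)\le v_*$.

### B. Main Results

*Theorem 4.1:* Assume (1) and let $a\ne a^*$. Every $\kappa$-strategy started at $a$ satisfies
$$\operatorname{Prob}(\tau\le t)\le\frac{C\kappa\,t}{\sum_jv_j(a)^{1/(k-1)}}\qquad(t\ge0).\tag{6}$$
Moreover,
$$c\sum_jv_j(a)^{1/(k-1)}\le T(a)\le C\sum_jv_j(a).\tag{7}$$

*Note:* For $k=2$, the two sides of (7) agree up to a constant, for every function and every initial point. For all $k$, (5) gives
$$c\,v_*^{1/(k-1)}\le T_*\le CJv_*.\tag{8}$$

*Theorem 4.2:* Assume (1). From any initial population, a sweep of length $q$ misses $a^*$ with probability at most
$$J\exp\Big(-\frac{q}{4^{k+1}Av_*}\Big).\tag{9}$$
The universal schedule finds $a^*$ in a mean number of generations at most $Cv_*J\ln(2J)$, and hence at most
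$$C\,T_*^{\,k-1}\,J\ln(2J).\tag{10}$$

*Note:* The maximum over initial points in (2) cannot be dropped. If $a$ is the worst point of a torus, (7) gives $T(a)\le CJ$ for every $f$, including a hidden needle.

The next two theorems show that (10) is sharp among all black-box algorithms.

*Theorem 4.3:* For infinitely many $m$, there are a number $U$ and a random one-to-one function on $\mathbb Z_m^2$ such that:

i) $T_*\le U$ for every realization;

ii) every black-box algorithm has probability at most $1/2$ of finding $a^*$ within $c\,UJ\ln(2J)$ evaluations.

*Theorem 4.4:* Let $k\ge3$ be an integer. For every large integer $L$, there are $m$ with $L\le m\le L^C$ and a random one-to-one function on $\mathbb Z_m^k$ such that:

i) for every realization there is a map $x\mapsto r(x)$ with the following property. The $(1+1)$ strategy that mutates its current point $x$ with radius $r(x)$, and accepts exactly the improvements, finds $a^*$ from every initial point in mean time at most $CL\ln^2L$;

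ii) every black-box algorithm has probability at most $1/2$ of finding $a^*$ within $cL^{k-1}/\ln L$ evaluations.

*Note:* In Theorem 4.4, $T_*\le CL\ln^2L$. Hence every algorithm has mean time at least $c\,T_*^{k-1}/J^{2k-1}$ on some function of the family. On that function it is slower than the tuned strategy by a factor of at least $cD^{c}$.

### C. Outline of the Arguments

The bound (6) is an additive drift argument [13]. Its potential counts only those distances from $a^*$ near which good points are scarce at every scale. The covering argument of the Hardy–Littlewood maximal inequality [12] shows that there are many such distances. No radius crosses them quickly, because short steps gain little and long steps rarely succeed.

The upper bounds are fitness-level arguments. Theorem 4.3 forces an algorithm to rule out a hidden improvement at every scale. Theorem 4.4 uses hidden paths, an idea that goes back to Aldous [2]. Here they form a self-similar network in which a short route from every point can be followed by choosing radii.

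## V. Role of the Diameter

*A constant diameter is always slow.* Suppose that on $\mathbb Z_m^k$ every new point is a fresh mutation of an earlier one, with the same radius $r$. Each mutation hits $a^*$ with conditional probability at most $1/V(a^*,r)$. From a point at distance $D$ from $a^*$, at least $D/r$ mutations are needed. The mean time is therefore at least $c\,m^{k/(k+1)}$, whatever $f$ and $r$ are.

*A varying diameter can be exponentially faster.* Suppose that on the torus
$$c_1|x|^2\le f(x)-f(a^*)\le c_2|x|^2.$$
Then $v_*\le C(c_2/c_1)^{k/2}$, however many local minima there are. For bounded $c_2/c_1$, the universal schedule needs $O(\log m\log\log m)$ generations.

*The balance with the budget is explicit.* Given $t$ generations, perform one sweep of length $\lfloor t/(2J)\rfloor$. This roughly doubles the diameter of the mutation graph at equal intervals. For $k=2$, the sweep succeeds with probability at least $1/2$ once $t\ge Cv_*J\ln(2J)$. By (6), there is an initial point from which no $\kappa$-strategy does so with $t\le cv_*/\kappa$.

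## VI. Conclusion

In fixed dimension, one ordinal index decides whether elitist isotropic search can be efficient from every initial point. By (8) and Theorem 4.2, the tuned time is polylogarithmic in $D$ exactly when $v_*$ is, and the universal schedule is then polylogarithmic too. The worst-case price of not tuning is a factor of order $\log D\log\log D$ on planar tori. On tori of dimension $k\ge3$ it is the power $k-1$, up to logarithms.

The constants deteriorate with $k$, so these results give no useful bound on hypercubes. The corresponding questions for recombination and for anisotropic mutation remain open.

## Appendix

### A. Proof of Lemma 3.1

List the offspring in order of creation. If the list is finite, continue it with mutations of $a$. Let $X_t$ be the point by which the individual producing $Y_t$ was last replaced, or $a$ if it never was. Condition a) holds by elitism.

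Condition on $X_t$ and on the binomial variables that decide which individuals mutate. Then $Y_t-X_t$ is a sum of independent uniform steps. If one of their balls is the whole torus, $Y_t$ is uniform and b) holds.

Otherwise, lift the sum to $\mathbb Z^k$. Its coordinates are independent with a common law $g$. This law is symmetric and log-concave, being a convolution of uniform laws on centered intervals. Let $r=\lceil1/g(0)\rceil$. Since $(2r+1)g(r)\le1$, we have $g(r)\le g(0)/2$, and therefore $g(ir)\le2^{-i}g(0)$. A point $z$ with $(i-1)r\le\|z\|_\infty<ir$ thus has probability at most
$$2^{1-i}g(0)^k\le2^{1-i}(5i)^k(2ir+1)^{-k}.$$
Reduction modulo $m$ sends the uniform law on a cube to at most $2^k$ times the uniform law on the corresponding ball. So b) holds with $\kappa=2^k\sum_{i\ge1}2^{1-i}(5i)^k$. □

### B. Proof of Theorem 4.1

*Upper bound.* In stage $j$, the strategy holds a point $x$, equal to $a$ if $j=0$ and lying in $S_{j-1}$ otherwise. In both cases $|x|\le2r_j$, so $S_j\subset B(x,3r_j)$. It mutates $x$ with radius $3r_j$ until it hits $S_j$. By (1), this takes mean time at most $3^kAv_j(a)$. The last set $S_j$ is $\{a^*\}$.

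*The potential.* Write $S=S(a)$. For an integer interval $I$, let $w(I)$ be the number of $b\in S$ with $|b|\in I$. The band $I_j=\{r_{j+1},\dots,r_j-1\}$ has at least $r_j/2$ elements. Call $i\in I_j$ *thin* if
$$w(I)\le\frac{8|S_j|}{r_j}\,|I|\quad\text{for every interval } I \text{ with } i\in I\subset\{0,\dots,r_j-1\}.\tag{11}$$

Cover the elements of $I_j$ that are not thin by a minimal family of intervals violating (11). By minimality, no integer lies in more than two of them. Their total length is therefore at most $2|S_j|\cdot r_j/(8|S_j|)=r_j/4$. Hence $I_j$ has at least $r_j/4$ thin elements.

Let $g_j(x)$ be the proportion of the thin elements of $I_j$ that are smaller than $|x|$. Put
$$\gamma_j=v_j(a)^{1/(k-1)},\qquad G=\sum_j\gamma_jg_j.$$
Then $G(a)=\sum_j\gamma_j$ and $G(a^*)=0$.

*Lemma 6.1:* For every $x\in E$ and $r\ge1$, a uniform point $Y$ of $B(x,r)$ satisfies
$$\mathbb E\big[1_{\{Y\in S\}}(G(x)-G(Y))_+\big]\le C.$$

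*Proof:* Let $\Delta_j=\gamma_j\,\mathbb E[1_{\{Y\in S\}}(g_j(x)-g_j(Y))_+]$. It suffices to bound $\sum_j\Delta_j$. Put $I=\{|x|-r,\dots,|x|-1\}$.

If $g_j(Y)<g_j(x)$, some thin $i\in I_j$ satisfies $|Y|\le i<|x|$. Both $i$ and $|Y|$ then lie in the interval $I\cap\{0,\dots,r_j-1\}$.

First suppose that $r_j\ge r$. By (11), at most $8|S_j|r/r_j$ points of $S$ contribute to $\Delta_j$. By (1), their probability is at most $\min(1,z)$, where
$$z=\frac{8A}{v_j(a)}\Big(\frac{r_j}{r}\Big)^{k-1}.$$
Also $g_j(x)-g_j(Y)\le4r/r_j$. Since $k\ge2$, we have $\min(1,z)\le z^{1/(k-1)}$. It follows that
$$\Delta_j\le\gamma_j\,\frac{4r}{r_j}\,z^{1/(k-1)}=4(8A)^{1/(k-1)}\le32A.$$
These bands have at least $r/2$ elements each, so $I$ meets at most three of them. Their total contribution is at most $96A$.

Now suppose that $r_j<r$. Only points of $S_j$ contribute, and $\gamma_j\le v_j(a)$, so
$$\Delta_j\le V(a^*,r_j)/V(x,r).$$
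Let $u=\min(r,r_0)$, so that $r_j\le u$. Place centers at spacing $2r_j+1$ along the first $u$ steps of a geodesic from $a^*$ to $a$. This gives at least $u/(3r_j)$ disjoint balls of radius $r_j$ inside $B(a^*,2u)$. By (1),
$$V(a^*,r_j)\le\frac{3Ar_j}{u}\,V(a^*,2u)\le3A^22^k\,\frac{r_j}{u}\,V(x,r).$$
The ratios $r_j/u$ in question sum to at most 2. □

Let $G_t$ be the least value of $G(Y_s)$ over those $s\le t$ with $f(Y_s)\le f(a)$. By a), $G(X_t)\ge G_{t-1}$. Therefore
$$G_{t-1}-G_t\le1_{\{Y_t\in S\}}(G(X_t)-G(Y_t))_+.$$
By b) and Lemma 6.1, the right side has mean at most $C\kappa$. Since $G_t=0$ on $\{\tau\le t\}$, summation gives
$$G(a)\operatorname{Prob}(\tau\le t)\le C\kappa t.$$
This is (6). Integrating the tail gives $\mathbb E\,\tau\ge G(a)/(2C\kappa)$, which completes (7). □

### C. Proof of Theorem 4.2

For $0\le j\le J$, let $F_j$ be the set of points that are better than every $b$ with $|b|\ge2^j$. Then $F_J=E$, $F_0=\{a^*\}$, and $|x|<2^j$ on $F_j$. Once the best individual is in $F_j$, it stays there.

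If $F_j\ne E$, then $F_j=S(b)$ for some $b$ with $|b|\ge2^j$. In that case (4) gives $|F_j|\ge V(a^*,2^j)/v_*$.

Consider the part of a sweep that uses radius $2^{j+2}$, and suppose that $x_*\in F_{j+1}\setminus F_j$. Then $F_j\subset B(x_*,2^{j+2})$. With probability $1/4$, the next two generations replace $x_1$ by $x_*$ and then mutate it. By (1), this mutation lands in $F_j$ with probability at least $1/(4^kAv_*)$. There are $q$ disjoint pairs of generations for each $j$, and a union bound over $j$ gives (9).

Every sweep with $q\ge q_0=4^{k+1}Av_*\ln(4J)$ thus fails with conditional probability at most $1/4$. A sweep lasts $2qJ$ generations and the lengths double, so the mean total time is at most $CJq_0$. Finally, (10) follows from (8). □

### D. Proof of Theorem 4.3

*Construction.* Let $M$ be a large integer, $b=2^M$, and $m=b^{4b}$. Then $J=4bM$.

A *well* of height $h$ is a square of side $s=b^{4h}$, with coordinates measured from its lower left corner. The whole torus is a well of height $b$. For $h\ge1$, the *first child* of a well is the square $[0,s/b^4)^2$. For $u=1,\dots,M$, cut the block $[s2^{-u},s2^{1-u})^2$ into $b^2$ equal square *plots*. Cut each plot into $b^4$ equal square *cells*. Every cell has side at least $s/b^4$.

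With probability $1/2$, the well is *plain*. Otherwise it is *marked*, by three uniform choices:

- one of the $Mb^2$ plots;
- a set of $b^2$ *marked cells* in that plot;
- one marked cell, called the *host*.

The square of side $s/b^4$ in the lower left corner of the host is the *second child*. Children are independent wells of height $h-1$.

Each well receives an interval of values. A well of height 0 takes its midpoint. Any other well splits its interval into five equal parts. From worst to best, they are assigned to:

1) the points outside the first child and the marked cells;
2) the first child;
3) the marked cells other than the host;
4) the host minus the second child;
5) the second child.

Within classes 1, 3, and 4 we use distinct values. In class 1, they increase with the supremum distance from the corner of the well, and the value at a given point does not depend on the marking. In class 4, they increase with the distance from the corner of the host. These distances are taken in the plane.

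Thus marking a plain well changes $f$ only on the marked cells. The minimum lies at the end of the chain $W_b\supset\dots\supset W_0$ that takes the second child whenever there is one.

*Proof of i).* Suppose that a square $\Sigma$ consists of points better than the initial point $a$. Suppose also that a permitted ancestor lies in $\Sigma$ or is adjacent to it. Then any prescribed $z\in\Sigma$ can be reached in mean time $CJ$. Indeed, from distance $\delta$, a mutation of radius $2\delta$ lands in $\Sigma$ within distance $\delta/2$ of $z$ with probability at least $c$.

Let $a\ne a^*$, and let $W$ be the smallest well of the chain that contains $a$. If $W$ is plain, then $a$ is in class 1, and is adjacent to a square of better points containing $a^*$. The same holds if $W$ is marked and $a$ is in class 4.

In the remaining cases, use the following steps, beginning with the one that applies to $a$.

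- From class 1, reach the corner of $W$ in mean time $CJ$.
- From the first child, use radius $s2^{1-u}$, where $u$ is the index of the marked block. A marked cell is hit in mean time $Cb^4$.
- From a marked cell, use the side of the plot as radius. The host is hit in mean time $Cb^4$.
- The host is a square of points better than $a$. Reach $a^*$ in mean time $CJ$.

Hence $T_*\le U:=Cb^4$.

*Proof of ii).* By conditioning on its random choices, we may assume that the algorithm is deterministic. Allow it $t=\lfloor b^5M^2/100\rfloor$ evaluations, which is of order $UJ\ln(2J)$. Let $z$ be the best point evaluated. The events $E_h=\{z\in W_h\setminus W_{h-1}\}$, for $1\le h\le b$, are disjoint.

When $W_h$ is plain, let $q_h$ be the number of evaluations made in its blocks. Let $\pi_h$ be the probability that the marked cells of an independent marking of $W_h$ avoid these points.

The well $W_h$ is plain or marked with equal probability. The law of $f$ in the marked case is obtained from its law in the plain case by adding an independent marking. Suppose that $z=a^*$ in the plain case, and that the added cells avoid all evaluations. Then the run is unchanged, and $z$ lies in the first child while the minimum lies in the second. Therefore
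$$\operatorname{Prob}(E_h)\ge\mathbb E\big[1_{\{z=a^*,\ W_h\text{ plain}\}}\,\pi_h\big].\tag{12}$$

The blocks of the plain wells of the chain are disjoint, so their numbers $q_h$ sum to at most $t$. With probability $1-o(1)$, at least $b/3$ wells of the chain are plain. At least $b/6$ of these then have $q_h\le6t/b$.

For such a well, Markov's inequality shows that a uniform plot contains at most $0.12\,b^2M$ evaluations with probability at least $1/2$. This number is less than $b^4/2$. Examining the evaluated cells one at a time gives
$$\pi_h\ge\tfrac12\,(1-2b^{-2})^{0.12\,b^2M}\ge\tfrac12e^{-0.48M}.$$
Summing (12) over $h$ yields
$$1\ge\frac{2^Me^{-0.48M}}{12}\big(\operatorname{Prob}(z=a^*)-o(1)\big).$$
Since $\ln2>0.48$, the probability of finding $a^*$ tends to zero as $M\to\infty$, uniformly over algorithms. □

### E. Proof of Theorem 4.4

*Construction.* Put
$$H=\Big\lceil\frac{(k-1)\ln L}{\ln(3/2)}\Big\rceil,\quad K=\lceil H^{1/(k-1)}\rceil,\quad\delta_h=10\cdot5^h,\quad s_h=L\delta_h,\quad m=100s_H.$$
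As $L\to\infty$, we have $K\to\infty$ and $K^{k-1}\le C\ln L$. Call the first coordinate the *abscissa*, and the others *transversal*.

A *unit* $w$ of height $h$ and origin $o$ has two vertices: an entrance $\alpha_w$ at $o$, and an exit $\omega_w$ at $o+5s_he_1$. If $h\ge1$, it has three subunits $w0,w1,w2$ of height $h-1$, with origins
$$o+s_h(e_1+e_2),\qquad o+s_h(e_1-e_2),\qquad o+3s_he_1.$$
The root has height $H$ and origin 0.

Next, displace every vertex except the entrance of the root. A vertex of a unit of height $h$ is moved transversally by an independent uniform integer vector of $[-s_h/100,s_h/100]^{k-1}$. The origins are not moved.

A unit of height 0 has the single edge $\alpha_w\to\omega_w$. Any other unit draws an independent fair bit $\beta=\beta_w$ and has the five edges
$$\alpha_w\to\alpha_{w0},\quad\alpha_w\to\alpha_{w1},\quad\omega_{w\beta}\to\omega_w,\quad\omega_{w(1-\beta)}\to\alpha_{w2},\quad\omega_{w2}\to\omega_w.$$
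The correct branch thus crosses one subunit, and the wrong branch crosses two. Edges are straight segments and have the height of their unit.

The *tube* of an edge of height $h$ consists of the lattice points within transversal distance $\delta_h$ of the segment. Its abscissae run from that of the tail, included, to that of the head, excluded.

The tube of $\alpha_w\to\alpha_{w1}$ is modified. Its first $10K\delta_h$ abscissae are deleted. On the next $K\delta_h$ abscissae, its transversal radius is raised to $K\delta_h$. This thick part is the *pad*.

Let $Z$ be the ball of radius $4\delta_H$ around the exit $\omega$ of the root. Define
$$f(x)=\begin{cases}d(x,\omega)-3m,&x\in Z,\\-x_1,&x\text{ in a tube},\ x\notin Z,\\1+d(x,0),&\text{otherwise.}\end{cases}$$
Break ties by adding a fixed one-to-one function with values in $[0,1/2)$. Then $a^*=\omega$.

The *box* of a unit is the nonrandom set $\{0\le x_1-o_1<5s_h,\ |x_2-o_2|\le1.3s_h\}$.

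*Lemma 6.2:* For large $L$, the following hold.

a) The boxes of the subunits of $w$ are disjoint and lie in the box of $w$. The tubes of $w$ lie in its box and avoid the boxes of its subunits.

b) Every edge has slope at most $1.02$ in absolute value in each transversal coordinate. The two tubes leaving the entrance of a unit of height $h\ge1$ are at distance at least $8K\delta_h$.

c) If two edges have no common vertex and one has height $h$, their tubes are at distance at least $cs_h$.

*Proof:* Take a unit of height $h\ge1$, the case $h=0$ being immediate. Project on the first two coordinates, with origin $o$ and unit length $s_h$. The three smaller boxes are
$$[1,2)\times[0.74,1.26],\qquad[1,2)\times[-1.26,-0.74],\qquad[3,4)\times[-0.26,0.26].$$
For a sign $\varepsilon$, the tubes of $w$ lie within transversal distance $0.01+o(1)$ of the segments
$$(0,0)\text{–}(1,\pm1),\quad(2,\varepsilon)\text{–}(5,0),\quad(2,-\varepsilon)\text{–}(3,0),\quad(4,0)\text{–}(5,0).$$
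Only the tube along $(2,\varepsilon)$–$(5,0)$ shares abscissae with a smaller box, and there the segment has $|x_2|\ge1/3$. This gives a) and the bound on the slopes.

Relative to $\alpha_w$, in the original units, one outgoing tube has $x_2\ge-\delta_h$ and the other has $x_2\le-8.8K\delta_h$. This gives b).

For c), the same list shows that the smaller boxes are separated by a constant, as are edges of $w$ with no common vertex. An edge of $w$ is also separated from a smaller box, unless it contains the entrance or the exit of that subunit. In that case, the edges inside the subunit that do not contain this vertex are separated from it by $1/5$ in abscissa. Apply these facts to the smallest unit containing both edges. □

*Proof of i).* On $Z\setminus\{\omega\}$, take $r(x)=d(x,\omega)$. Outside $Z$ and the tubes, take $r(x)=d(x,0)$. On a tube of height $h$, outside $Z$, take $r(x)=4\delta_h$, with two exceptions:

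- on a pad, take $r(x)=4K\delta_h$;
- if $\beta_w=1$, take $r(x)=14K\delta_h$ on the first $20\delta_h$ abscissae of the tube of $\alpha_w\to\alpha_{w0}$.

In $Z$, and outside the tubes, the relevant distance never increases and is halved with probability at least $c$ at each step. Since 0 lies in a tube, these two regions cost mean time $C\ln m$ in total.

In the tubes, the abscissa never decreases. By Lemma 6.2 c), a step can reach only $Z$ or the tubes of edges sharing a vertex with the current edge. By b), only the second exception permits a step between the two tubes that leave an entrance. Steps between two tubes that end at the same exit do not affect the route.

With radius $4\delta_h$, a step advances the abscissa by at least $\delta_h/2$, or enters $Z$, with probability at least $c$. To see this, consider the points within transversal distance $\delta_h/5$ of the edge or its continuation, between $\delta_h/2$ and $\delta_h$ ahead. They are all in range and all better. From a pad, a step reaches the thin tube beyond it with probability at least $cK^{1-k}$. The mean time spent in the tubes of any one unit is therefore at most $CL$.

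A subunit $w$ of height $h$ is entered by a step of radius $4\delta_{h+1}=20\delta_h$, hence within its first $20\delta_h$ abscissae. Let $h\ge1$. If $\beta_w=0$, the strategy follows the correct branch. If $\beta_w=1$, the whole pad is in range. Each step then hits the pad with probability at least $c$, and hits the current tube with probability at most $CK^{1-k}$. So the wrong branch is taken with probability at most $C/H$.

Let $t_h$ be the largest mean time needed to leave a unit of height $h$ or enter $Z$, starting in its first $20\delta_h$ abscissae. Let $t'_h\ge t_h$ be the same quantity for a start in any tube of the unit or of its descendants. Then $t'_0\le CL$, and
$$t_h\le CL+(1+C/H)\,t_{h-1},\qquad t'_h\le CL+t'_{h-1}+t_{h-1}.$$
Hence $t_h\le CHL$ for $h\le H$, and $t'_H\le CH^2L$. This proves i).

*Proof of ii).* Take a deterministic algorithm making $t$ evaluations. By Lemma 6.2 a), a point $x$ can lie only in tubes of the smallest unit $w(x)$ whose box contains it.

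We run the algorithm against simulated answers, and maintain a set of *open* vertices. Initially, only the entrance of the root is open. A query $x$ is processed as follows, the first two steps being skipped if $x$ lies in no box.

1) Open the head of each edge of $w(x)$ whose tail is open.
2) If this newly opens the exit of $w(x)$, declare $w(x)$ *completed* and open all vertices of its descendants.
3) Answer as if the only tubes were those of edges with open tails, and as if $Z$ were present only when $\omega$ is open.

By induction, every open vertex is reached from the entrance of the root by a directed path of open vertices. An entrance has at most one incoming edge. When an exit is open, all vertices of its unit and of its descendants are open. Consequently, an edge with a closed tail has a closed head.

Condition on all the bits. The simulated run depends only on the displacements of open vertices, so those of closed vertices remain independent and uniform. A simulated answer can be wrong only if $x$ lies in one of at most five tubes with both ends closed, or lies in $Z$ while $\omega$ is closed.

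At the abscissa of $x$, the center of such a tube is a convex combination of its two endpoints. One endpoint has weight at least $1/2$, and is uniform over at least $cs_h$ values in each transversal coordinate. The tube has radius at most $K\delta_h$, so it contains $x$ with conditional probability at most $C(K/L)^{k-1}$. The same bound holds for $Z$. Since $a^*\in Z$,
$$\operatorname{Prob}(a^*\text{ is evaluated})\le Ct(K/L)^{k-1}+\operatorname{Prob}(\text{the simulation completes the root}).\tag{13}$$

Let $N_h$ be the number of completed units of height $h$. A query completes at most one unit, so $N_0\le t$.

Call a unit $w$ of height $h\ge1$ *tried* when one of $w0,w1$ is completed for the first time. Call it *lucky* if that subunit is $w\beta_w$, and *unlucky* otherwise. When $w$ is tried, the simulation has not yet used $\beta_w$, because both $\omega_{w0}$ and $\omega_{w1}$ were closed. The numbers $P$ and $Q$ of lucky and unlucky units of height $h$ therefore have the same mean.

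Every completed unit of height $h$ has been tried. An unlucky unit can be completed only after a second of its subunits has been. If $Q'\le Q$ counts the completed unlucky units, then
$$N_h\le P+Q',\qquad N_{h-1}\ge P+Q+Q'.$$
It follows that $2N_{h-1}-3N_h\ge Q-P$, and so $\mathbb E\,N_h\le\frac23\mathbb E\,N_{h-1}$.

The last term of (13) is thus at most $(2/3)^Ht\le tL^{1-k}$. The right side of (13) is at most $CtL^{1-k}\ln L$, which proves ii). □
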